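\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The explicit golden ratio algorithm\\ on equilibrium problems without solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The explicit golden ratio algorithm of Hieu, Strodiot and Muu converges on every solvable equilibrium problem in $\R^m$ with a pseudomonotone Lipschitz-type bifunction. The parameter $\mu$ of its stepsize rule may be any number in $(0,\varphi/2)$, where $\varphi$ is the golden ratio. We determine what the algorithm computes when there is no solution. First we prove that the iterates tend to infinity and that at least one of their limiting directions is a solution at infinity. Then we prove that all their limiting directions are solutions at infinity if $\mu\le\varphi/\sqrt5$. Finally we show that this constant is exact. For every larger $\mu$ we construct a Lipschitz variational inequality in the plane, equivalent to the minimization of a convex function, such that this function tends to $+\infty$ along the averaged iterates.
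\end{abstract}

\section{Introduction}\label{intro}

The equilibrium problem (EP), or Ky Fan inequality \cite{BO,Fan}, contains convex programs, variational inequalities and Nash games as special cases. When its feasible set is unbounded it may have no solution, and one often does not know in advance whether it has one. This paper is about the behavior of an algorithm for (EP) in that situation.

Malitsky \cite{Mal} introduced the golden ratio algorithm for variational inequalities, and Vinh \cite{Vinh} carried it over to (EP). Hieu, Strodiot and Muu \cite{HSM} then proposed an explicit version (EGRA), whose stepsizes are computed from three values of the bifunction and a parameter $\mu\in(0,\varphi/2)$. They proved its convergence for pseudomonotone bifunctions of Lipschitz type. The existence of a solution is not listed among the hypotheses of \cite[Theorem 1]{HSM}, but the proof uses it. Existence is also assumed in the later works \cite{ABM,STV}, which enlarge the parameter ranges of golden ratio methods. So it is natural to ask what EGRA does under the listed hypotheses alone.

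For nonexpansive iterations, and so for many methods of monotone operator theory, the case without solutions is well studied. Pazy \cite{Pazy} found the asymptotic velocity of the iterates, and Baillon, Bruck and Reich \cite{BBR} showed that the orbits of an averaged map without fixed points tend to infinity. Such results underlie infeasibility detection in convex programming \cite{ADLL}. Bauschke, Douglas and Moursi \cite{BDM} studied the directions of escape. Ryu \cite{Ryu} showed that these directions need not be unique and interpreted them as fixed points at infinity. Ji, Dud\'ik, Schapire and Telgarsky \cite{JDST} related the direction of gradient descent to that of the minimizers over large balls. For pseudomonotone variational inequalities, Wang, Xiu and Zhang \cite{WXZ} modified the extragradient method so that the iterates move away from the starting point by construction, and diverge exactly when there is no solution.

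These results do not apply to EGRA. Its iteration is not nonexpansive, there is no objective function to decrease, and the iterates can grow geometrically, so that one step is comparable to the whole distance travelled. To our knowledge the directions of escape have not been identified under pseudomonotonicity alone. Under the hypotheses of \cite{HSM}, we prove the following for problems without solutions.
\begin{itemize}
\item For every $\mu\in(0,\varphi/2)$ we have $\|x_n\|\to\infty$, and some cluster point of $x_n/\|x_n\|$ is a solution at infinity (Theorem \ref{th1}).
\item If $\mu\le\varphi/\sqrt5$, then every cluster point is a solution at infinity (Theorem \ref{th2}).
\item The last statement is false for each $\mu\in(\varphi/\sqrt5,\varphi/2)$, already in $\R^2$ (Theorem \ref{th3}).
\end{itemize}
The energy inequality that we start from is that of \cite{HSM,Mal}, and the comparison of iterates with solutions on balls appears in \cite{JDST}. The main new tool is Lemma \ref{key}, in which each piece of the trajectory is compared with a solution on a convex hull built from that piece.

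Sect.~\ref{pre} introduces solutions at infinity. Sect.~\ref{main} recalls the algorithm and proves the two positive results. Sect.~\ref{ex} contains the examples which show that they are sharp.

\section{Preliminaries}\label{pre}

Let $C\subset\R^m$ be nonempty, closed and convex, and let $f:C\times C\to\R$. We consider the problem
\[
\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0 \text{ for all } y\in C. \tag{EP}
\]
Throughout the paper we make the assumptions of \cite{HSM}:
\begin{itemize}
\item[(A1)] $f(x,x)=0$, and $f$ is pseudomonotone: $f(x,y)\ge0$ implies $f(y,x)\le0$;
\item[(A2)] there are $c_1,c_2>0$ such that $f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2$;
\item[(A3)] $f(\cdot,y)$ is upper semicontinuous;
\item[(A4)] $f(x,\cdot)$ is convex and subdifferentiable on $C$, hence lower semicontinuous.
\end{itemize}
Here $x,y,z$ range over $C$. The bifunction is \emph{monotone} if $f(x,y)+f(y,x)\le0$ on $C\times C$.

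For $y\in C$ the set $H(y)=\{p\in C: f(y,p)\le0\}$ is closed and convex. It contains $y$ and every solution of (EP). The intersection of the recession cones of these sets is the closed convex cone
\[
D=\{v\in\R^m:\ y+tv\in C \text{ and } f(y,y+tv)\le0 \text{ for all } y\in C,\ t\ge0\},
\]
which is familiar from the existence theory of noncoercive problems \cite{FB}. By analogy with \cite{Ryu}, we call its unit vectors \emph{solutions at infinity}. If $f(x,y)=\ip{F(x)}{y-x}$, they are the unit recession directions $v$ of $C$ with $\ip{F(y)}{v}\le0$ for all $y\in C$. An \emph{escape direction} of a sequence $\{z_n\}$ with $\|z_n\|\to\infty$ is a cluster point of $z_n/\|z_n\|$.

We write $P_D$ for the projection onto $D$ and $[t]_+=\max\{t,0\}$, and we set
\[
C_M=\{y\in C:\|y\|\le M\},\qquad S_M=\{p\in C: f(y,p)\le0\text{ for all } y\in C_M\}.
\]

\begin{lemma}\label{basic}
\begin{itemize}
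\item[\rm(i)] Every nonempty compact convex set $K\subset C$ contains a point $p$ such that $f(y,p)\le0$ for all $y\in K$.
\item[\rm(ii)] $f(y,z+v)\le f(y,z)$ for all $y,z\in C$ and $v\in D$.
\item[\rm(iii)] If $M_j\to\infty$, $r_j\to\infty$, $p_j\in S_{M_j}$ and $\|p_j\|\le r_j$, then $\dist(p_j,D)=o(r_j)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Since $f(x,x)=0$ and (A3), (A4) hold, Ky Fan's theorem \cite{Fan} gives $p\in K$ with $f(p,y)\ge0$ for all $y\in K$. Now use pseudomonotonicity.

(ii) For $t\in(0,1)$, convexity gives $f\big(y,(1-t)z+t(y+v/t)\big)\le(1-t)f(y,z)$. Let $t\to0$ and use lower semicontinuity.

(iii) Let $v$ be a cluster point of the bounded sequence $p_j/r_j$, and let $y\in C$, $t\ge0$. For large $j$ we have $p_j\in H(y)$, and so $y+(t/r_j)(p_j-y)\in H(y)$. In the limit $y+tv\in H(y)$. Thus $v\in D$.
\end{proof}

\section{Explicit Golden Ratio Algorithm without Solutions}\label{main}

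We use the constants
\[
\varphi=\frac{1+\sqrt5}{2},\qquad \beta=\frac1\varphi,\qquad \mu_*=\frac{\varphi}{\sqrt5},
\]
which satisfy $\beta+\beta^2=1$ and $\varphi^2-\mu_*=\varphi^2\mu_*$.

\begin{algorithm}[EGRA, \cite{HSM}]\label{alg}
Choose $\bar x_{-1}\in\R^m$, $x_{-1},x_0\in C$, $\lambda_0>0$ and $\mu\in(0,\varphi/2)$. For $n\ge0$ compute
\begin{align*}
\bar x_n&=\beta^2x_n+\beta\bar x_{n-1},\\
x_{n+1}&=\arg\min\big\{\lambda_nf(x_n,y)+\tfrac12\|y-\bar x_n\|^2: y\in C\big\},\\
\lambda_{n+1}&=\min\Big\{\lambda_n,\ \frac{\mu(\|x_n-x_{n-1}\|^2+\|x_{n+1}-x_n\|^2)}{2[\Delta_n]_+}\Big\},
\end{align*}
where $\Delta_n=f(x_{n-1},x_{n+1})-f(x_{n-1},x_n)-f(x_n,x_{n+1})$. A fraction with zero denominator is read as $+\infty$.
\end{algorithm}

\begin{remark}
As observed in \cite{HSM}, (A2) implies $\lambda_n\ge\min\{\lambda_0,\mu/(2\max\{c_1,c_2\})\}$. So $\lambda_n$ decreases to a positive limit, and
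\[
\theta_n:=\lambda_n/\lambda_{n-1}\to1,\qquad \theta_n\le1,\qquad \mu_n:=\mu\lambda_n/\lambda_{n+1}\to\mu .
\]
We fix $n_0\ge1$ such that $\mu_n\le\varphi/2\le\varphi\theta_n-\mu_n$ and $\beta\theta_n\ge1/2$ for all $n\ge n_0$.
\end{remark}

Put $g_n=x_{n+1}-\bar x_n$ and $d_n=x_{n+1}-x_n$. Then
\begin{equation}\label{kin}
\bar x_{n+1}=\bar x_n+\beta^2g_n,\qquad x_n=\bar x_n+\beta g_{n-1},\qquad g_n=d_n+\beta g_{n-1}.
\end{equation}
The last relation gives the identities
\begin{align}
2\ip{g_{n-1}}{d_n}&=\varphi\|g_n\|^2-\varphi\|d_n\|^2-\beta\|g_{n-1}\|^2,\label{id1}\\
2\ip{g_n-g_{n-1}}{d_n}&=\varphi^2\|d_n\|^2-\beta\|g_n\|^2+\beta^3\|g_{n-1}\|^2.\label{id2}
\end{align}
For $x\in\R^m$ define
\[
a_n(x)=\varphi^2\|\bar x_n-x\|^2+\frac\varphi2\|d_{n-1}\|^2,\qquad
b_n=\beta\theta_n\|g_{n-1}\|^2-\mu_n\|d_{n-1}\|^2 .
\]

\begin{lemma}\label{energy}
We have
\begin{equation}\label{dual}
\ip{g_n}{v}\ge0\qquad\text{for all } n\ge0,\ v\in D.
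\end{equation}
Moreover, for $n\ge n_0$ and $x\in C$,
\begin{align}
2\ip{g_n-\theta_ng_{n-1}}{d_n}&\le\mu_n(\|d_{n-1}\|^2+\|d_n\|^2),\label{rule}\\
a_{n+1}(x)&\le\varphi^2\|\bar x_n-x\|^2-b_n+2\lambda_nf(x_n,x)\label{E1}\\
&\le a_n(x)-\tfrac12\|g_{n-1}\|^2+2\lambda_nf(x_n,x).\label{E2}
\end{align}
\end{lemma}

\begin{proof}
The optimality condition for $x_{n+1}$ is
\begin{equation}\label{prox}
\ip{g_n}{x_{n+1}-x}\le\lambda_n\big(f(x_n,x)-f(x_n,x_{n+1})\big),\qquad x\in C.
\end{equation}
Taking $x=x_{n+1}+v$ and using Lemma \ref{basic}(ii), we get \eqref{dual}.

Write \eqref{prox} at the index $n-1$ with $x=x_{n+1}$, multiply it by $\theta_n$, and add it to \eqref{prox}. Since $2\lambda_n\Delta_n\le\mu_n(\|d_{n-1}\|^2+\|d_n\|^2)$, we obtain
\begin{equation}\label{master}
2\ip{g_n}{x_{n+1}-x}\le2\theta_n\ip{g_{n-1}}{d_n}+\mu_n(\|d_{n-1}\|^2+\|d_n\|^2)+2\lambda_nf(x_n,x).
\end{equation}
For $x=x_n$ this is \eqref{rule}. By \eqref{kin}, the left side of \eqref{master} equals
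$\varphi^2\|\bar x_{n+1}-x\|^2-\varphi^2\|\bar x_n-x\|^2+\varphi\|g_n\|^2$. Inserting \eqref{id1} and using $\theta_n\le1$, we find
\[
\varphi^2\|\bar x_{n+1}-x\|^2+(\varphi\theta_n-\mu_n)\|d_n\|^2\le\varphi^2\|\bar x_n-x\|^2-b_n+2\lambda_nf(x_n,x).
\]
Now \eqref{E1} and \eqref{E2} follow from the choice of $n_0$.
\end{proof}

\subsection{The divergence of EGRA}

In the rest of Sect.~\ref{main} we assume that (EP) has no solution. Let
\[
R_n=\max\{1,\|\bar x_{-1}\|,\|x_{-1}\|,\|x_0\|,\dots,\|x_n\|\}.
\]
Note that $\|\bar x_k\|\le R_n$ for $k\le n$.

\begin{lemma}\label{unb}
$R_n\to\infty$.
\end{lemma}

\begin{proof}
Otherwise all $x_n$ lie in some $C_M$, and Lemma \ref{basic}(i) gives $p\in C$ with $f(x_n,p)\le0$ for all $n$. By \eqref{E2} with $x=p$ we get $g_n\to0$, and hence $d_n\to0$. For any $x\in C$, \eqref{E2} then gives $2\lambda_nf(x_n,x)\ge a_{n+1}(x)-a_n(x)\to0$. By (A3), each cluster point of $\{x_n\}$ solves (EP), a contradiction.
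\end{proof}

Below we examine the first $n$ iterates at the scale $R_n$. All symbols $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$ and are \emph{uniform} in the other indices $i,j,k\le n$. Since $R_n$ is nondecreasing and unbounded, the following facts hold for real sequences $\{u_n\}$ and $s\in\{1,2\}$:
\begin{itemize}
\item[(F1)] if $u_n=o(R_n^s)$, then $\max_{k\le n}|u_k|=o(R_n^s)$;
\item[(F2)] if $u_{n+1}\le\rho u_n+o(R_{n+1}^s)$ with $\rho\in[0,1)$, then $[u_n]_+=o(R_n^s)$.
\end{itemize}
We measure the deviation from $D$ by
\[
\sigma_k=\dist(\bar x_k,D),\qquad W_k=\min_{q\in D}a_k(q)=\varphi^2\sigma_k^2+\frac\varphi2\|d_{k-1}\|^2 .
\]
The next lemma says that $W_k$ cannot become large through an accumulation of small increments, however many there are.

\begin{lemma}\label{key}
For each $\varepsilon>0$ there is $N$ such that, for all large $n$ and all $n_0\le i<j\le n$,
\[
W_j\le W_i+\varepsilon R_n^2+N\max_{i\le k<j}[W_{k+1}-W_k]_+ .
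\]
In particular, if $W_{k+1}\le W_k+o(R_n^2)$ for $i\le k<j$, then $W_j\le W_i+o(R_n^2)$.
\end{lemma}

\begin{proof}
\emph{Step 1: the projected trajectory has length $O(R_n)$.}
Let $\Pi$ be the orthogonal projection onto the linear span $V$ of $D$. Scaling a relative interior point of $D$, we find $v_0$ such that $v_0+v\in D$ whenever $v\in V$ and $\|v\|\le1$. By \eqref{dual}, $\|\Pi g_k\|\le\ip{g_k}{v_0}$. Put
\[
\ell(i,j)=\sum_{k=i}^{j-1}\big(\|\Pi g_{k-1}\|+\|\Pi g_k\|\big).
\]
Then, by \eqref{kin},
\begin{equation}\label{len}
\ell(n_0,n)\le2\varphi^2\ip{\bar x_n-\bar x_0}{v_0}\le LR_n,\qquad L:=4\varphi^2\|v_0\|+1 .
\end{equation}

\emph{Step 2: an estimate for one block.} We claim that, for $n_0\le i<j\le n$,
\begin{equation}\label{block}
W_j-W_i\le2\varphi^2\ell(i,j)^2+o(R_n^2).
\end{equation}
Let $M=\sqrt{R_n}$; the set $C_M$ is nonempty for large $n$. Apply Lemma \ref{basic}(i) to the convex hull of $C_M\cup\{x_i,\dots,x_{j-1}\}$. We get a point
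\[
p=tz+(1-t)y,\qquad t\in[0,1],\quad z\in\operatorname{conv}\{x_i,\dots,x_{j-1}\},\quad y\in C_M,
\]
such that $p\in S_M$ and $f(x_k,p)\le0$ for $i\le k<j$. By \eqref{E2}, $a_j(p)\le a_i(p)$. The map $P_D$ is nonexpansive and positively homogeneous, so Lemma \ref{basic}(iii) gives
\[
\|p-tP_Dz\|\le\dist(p,D)+\|P_Dp-P_D(tz)\|\le\dist(p,D)+M=o(R_n).
\]
Set $q=P_D\bar x_i$ and $u=\bar x_j-\bar x_i$. Then $\|u\|\le2R_n$, and $\ip{P_Dz}{u}\ge0$ by \eqref{dual}. Since $t\le1$ and $P_D=P_D\Pi$,
\[
\ip{p-q}{u}\le\ip{P_Dz-P_D\bar x_i}{u}+o(R_n^2)\le\|\Pi(z-\bar x_i)\|\,\|\Pi u\|+o(R_n^2).
\]
Both norms on the right are at most $\ell(i,j)$, because $u=\beta^2\sum_{l=i}^{j-1}g_l$ and $x_k-\bar x_i=\beta g_{k-1}+\beta^2\sum_{l=i}^{k-1}g_l$. The claim now follows from
\[
W_j-W_i\le a_j(q)-a_i(q)=a_j(p)-a_i(p)+2\varphi^2\ip{p-q}{u}.
\]

\emph{Step 3: subdivision.} Let $\tau=\varepsilon/(4\varphi^2L)$ and $N=\lceil L/\tau\rceil$. Mark an index $k\in[i,j)$ if the interval $(\ell(i,k),\ell(i,k+1)]$ contains an integer multiple of $\tau R_n$. By \eqref{len}, at most $N$ indices are marked. The others form at most $N+1$ blocks of consecutive integers, and $\ell\le\tau R_n$ on each block. By \eqref{block} and \eqref{len}, the total increase of $W$ over these blocks is at most
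\[
2\varphi^2\tau LR_n^2+(N+1)\,o(R_n^2)\le\varepsilon R_n^2
\]
for large $n$. Adding the increments at the marked indices completes the proof.
\end{proof}

For a given $n$, call an index $k\in[n_0,n]$ \emph{inner} if $x_k\in S_{\sqrt{R_n}}$, and \emph{outer} otherwise. By Lemma \ref{basic}(iii) and the convexity of $\dist(\cdot,D)$,
\begin{equation}\label{inner}
\dist(x_k,D)=o(R_n),\qquad\sigma_k\le\beta\sigma_{k-1}+o(R_n)\qquad(k\text{ inner}).
\end{equation}
If $k$ is outer, there is $y_k\in C$ with $\|y_k\|\le\sqrt{R_n}$ and $f(y_k,x_k)>0$. By (A1) and Lemma \ref{basic}(ii),
\begin{equation}\label{witness}
f(x_k,y_k+q)\le0\qquad\text{for all } q\in D.
\end{equation}
Apply \eqref{E2} and \eqref{E1} at an outer index $k<n$ with $x=y_k+P_D\bar x_k$. Replacing $x$ by $P_D\bar x_k$ changes the squared distances by $O(R_n^{3/2})$. Hence
\begin{equation}\label{outer}
W_{k+1}\le W_k+o(R_n^2),\qquad W_{k+1}\le\varphi^2\sigma_k^2-b_k+o(R_n^2)\qquad(k<n\text{ outer}).
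\end{equation}

\begin{theorem}\label{th1}
Assume {\rm(A1)--(A4)}, let $\mu\in(0,\varphi/2)$, and suppose that {\rm(EP)} has no solution. Then:
\begin{itemize}
\item[\rm(i)] $\min\{\|x_n\|,\|\bar x_n\|\}\ge R_n/40$ for all large $n$, so that $\|x_n\|\to\infty$ and $\|\bar x_n\|\to\infty$;
\item[\rm(ii)] at least one escape direction of $\{x_n\}$ is a solution at infinity;
\item[\rm(iii)] if $f$ is monotone, all escape directions of $\{x_n\}$ and $\{\bar x_n\}$ are solutions at infinity.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For large $n$ we have $R_n=\|x_j\|$ with $n_0<j\le n$. Since $x_j=\varphi^2\bar x_j-\varphi\bar x_{j-1}$, there is $k\in\{j-1,j\}$ with $\|\bar x_k\|\ge\beta^3R_n$. Let $p$ be given by Lemma \ref{basic}(i) for $K=C_{R_n}$. By \eqref{E2}, $a_k(p)\le a_{n_0}(p)$. Expanding the squares gives
\[
2\ip{\bar x_k}{p}\ge\|\bar x_k\|^2-O(R_n)\ge\beta^6R_n^2-O(R_n).
\]
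The vector $q=P_Dp$ satisfies $\|q\|\le R_n$, and $\|p-q\|=o(R_n)$ by Lemma \ref{basic}(iii). From \eqref{kin} and \eqref{dual} we get
\[
\ip{x_n}{q}\ge\ip{\bar x_n}{q}\ge\ip{\bar x_k}{q}\ge\big(\tfrac12\beta^6-o(1)\big)R_n^2 .
\]
As $\beta^6/2>1/40$, the Cauchy--Schwarz inequality proves (i).

For the other two parts we first note that
\begin{equation}\label{imp}
W_n=o(R_n^2)\quad\Longrightarrow\quad\dist(\bar x_n,D)+\dist(x_n,D)=o(R_n).
\end{equation}
Indeed, the hypothesis says that $\sigma_n$ and $\|d_{n-1}\|$ are $o(R_n)$. Then $\|g_{n-1}\|=o(R_n)$ by \eqref{kin} and (F2), and $x_n=\bar x_n+\beta g_{n-1}$. By (i), the conclusion of \eqref{imp} means that all escape directions of both sequences lie in $D$.

(ii) Suppose that no escape direction of $\{x_n\}$ lies in $D$. Then there are $M$ and $k_0\ge n_0$ such that $x_k\notin S_M$ for all $k\ge k_0$. Otherwise we could choose $x_{k_j}\in S_j$ with $k_j\to\infty$ and apply Lemma \ref{basic}(iii) with $r_j=\|x_{k_j}\|$. So, for large $n$, all $k\in[k_0,n]$ are outer. By \eqref{outer} and Lemma \ref{key}, $W_n\le W_{k_0}+o(R_n^2)$. Now \eqref{imp} gives a contradiction.

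(iii) Fix $y\in C$ and a subgradient $\xi$ of $f(y,\cdot)$ at $y$. For $q\in D$ and $k\le n$,
\[
f(x_k,y+q)\le f(x_k,y)\le-f(y,x_k)\le\ip{\xi}{y-x_k}=O(R_n).
\]
Thus \eqref{E2} with $x=y+P_D\bar x_k$ gives $W_{k+1}\le W_k+O(R_n)$ for all $k\in[n_0,n)$. We conclude by Lemma \ref{key} and \eqref{imp}.
\end{proof}

\subsection{The escape directions of EGRA}

It remains to control trajectories which pass infinitely often from inner to outer indices. This is where the value of $\mu$ matters.

\begin{theorem}\label{th2}
Assume {\rm(A1)--(A4)} and suppose that {\rm(EP)} has no solution. If $\mu\le\varphi/\sqrt5$, then all escape directions of $\{x_n\}$ and $\{\bar x_n\}$ are solutions at infinity. The same holds for any $\mu\in(0,\varphi/2)$ if $\|x_{n+1}-x_n\|=o(\|x_n\|)$.
\end{theorem}

\begin{proof}
\emph{Step 1: a lower bound for $b_k$.} We show that
\begin{equation}\label{H}
b_k\ge\beta^2\|g_{k-1}\|^2-o(R_n^2),\qquad n_0\le k\le n.
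\end{equation}
By (F1) it is enough to consider $k=n$. If $\|d_n\|=o(\|x_n\|)$, then $\|d_{n-1}\|$ and, by (F2), $\|g_{n-1}\|$ are $o(R_n)$, so \eqref{H} is clear.

Now let $\mu\le\mu_*$. The vectors in \eqref{rule} have norm $O(R_{n+1})$, while $\theta_n\to1$ and $\mu_n\le\mu_*+o(1)$. So \eqref{rule} and \eqref{id2} give
\[
(\varphi^2-\mu_*)\|d_n\|^2-\beta\|g_n\|^2\le\mu_*\|d_{n-1}\|^2-\beta^3\|g_{n-1}\|^2+o(R_{n+1}^2).
\]
Put $E_n=\mu_*\|d_{n-1}\|^2-\beta^3\|g_{n-1}\|^2$. Since $\varphi^2-\mu_*=\varphi^2\mu_*$, the last inequality reads
\[
\varphi^2E_{n+1}\le E_n+o(R_{n+1}^2).
\]
By (F2), $[E_n]_+=o(R_n^2)$. As $\beta-\beta^3=\beta^2$, we have $b_n\ge\beta^2\|g_{n-1}\|^2-E_n-o(R_n^2)$, which proves \eqref{H}.

\emph{Step 2: the step that reaches an outer index.} Let $k$ be outer. Put $x=y_k+P_D\bar x_{k-1}$ and $z=\bar x_{k-1}-x$, so that $\|z\|\le\sigma_{k-1}+\sqrt{R_n}$. By \eqref{E1}, \eqref{witness} and $\varphi/2\ge\beta$,
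\begin{align*}
-b_k&\ge\varphi^2\|\bar x_{k+1}-x\|^2-\varphi^2\|\bar x_k-x\|^2+\beta\|d_k\|^2\\
&=2\ip{g_k}{z+\beta^2g_{k-1}}+\beta^2\|g_k\|^2+\beta\|g_k-\beta g_{k-1}\|^2\\
&=\|g_k+z\|^2-\|z\|^2+\beta^3\|g_{k-1}\|^2 .
\end{align*}
Together with \eqref{H}, this gives $\beta\|g_{k-1}\|^2\le\|z\|^2+o(R_n^2)$. Since $\bar x_k=\bar x_{k-1}+\beta^2g_{k-1}$, we obtain
\begin{equation}\label{exit}
\|g_{k-1}\|\le\beta^{-1/2}\sigma_{k-1}+o(R_n),\qquad\sigma_k\le(1+\beta^{3/2})\sigma_{k-1}+o(R_n)\qquad(k\text{ outer}).
\end{equation}

\emph{Step 3: a run of outer indices.} Let $n_0\le i<j\le n$ and let $i,\dots,j-1$ be outer. By Lemma \ref{key}, the two inequalities \eqref{outer}, and \eqref{H},
\[
\varphi^2\sigma_j^2\le W_j\le W_{i+1}+o(R_n^2)\le\varphi^2\sigma_i^2+o(R_n^2).
\]
Therefore
\begin{equation}\label{run}
\sigma_j\le\sigma_i+o(R_n),
\end{equation}
and this is trivially true for $i=j$ as well.

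\emph{Step 4: conclusion.} Let $\sigma^*=\max\{\sigma_k:n_0-1\le k\le n\}$ be attained at $j$. If $[n_0,j]$ contains no inner index, then either $j=n_0-1$ or \eqref{run} applies with $i=n_0$; in both cases $\sigma^*=o(R_n)$. Otherwise let $l$ be the last inner index in $[n_0,j]$. By \eqref{inner}, $\sigma_l\le\beta\sigma^*+o(R_n)$. If $l<j$, then \eqref{run} and \eqref{exit} give
\[
\sigma_j\le\sigma_{l+1}+o(R_n)\le(1+\beta^{3/2})\sigma_l+o(R_n).
\]
So in every case
\[
\sigma^*\le\beta(1+\beta^{3/2})\,\sigma^*+o(R_n).
\]
As $\beta(1+\beta^{3/2})<\beta(1+\beta)=1$, it follows that $\sigma^*=o(R_n)$.

Finally, $\dist(x_n,D)=o(R_n)$. This follows from \eqref{inner} if $n$ is inner, and from $x_n=\bar x_{n-1}+g_{n-1}$ and \eqref{exit} if $n$ is outer. Theorem \ref{th1}(i) completes the proof.
\end{proof}

\begin{remark}
Together with \cite[Theorem 1]{HSM}, Theorem \ref{th2} gives an alternative that needs no existence hypothesis. Under (A1)--(A4) and $\mu\le\varphi/\sqrt5$, the iterates either converge to a solution, or tend to infinity with $\dist(x_n,D)=o(\|x_n\|)$. In the second case $x_n/\|x_n\|$ converges whenever $D$ is a ray.
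\end{remark}

\section{Illustrations and sharpness}\label{ex}

In this section $x=(s,w)\in\R^2$ and $f(x,y)=\ip{F(x)}{y-x}$. The map $F$ is Lipschitz on $C$, and it is a positive function times the gradient of a convex function $h$. Then (A1)--(A4) hold, and the solutions of (EP) are the minimizers of $h$ on $C$.

We shall prescribe points $x_n\in C$ and averages $\bar x_n=\beta^2x_n+\beta\bar x_{n-1}$ such that
\begin{equation}\label{orbit}
F(x_n)=-g_n,\qquad 2\ip{g_n-g_{n-1}}{d_n}<\mu(\|d_{n-1}\|^2+\|d_n\|^2).
\end{equation}
The first condition gives $x_{n+1}=\bar x_n-F(x_n)$ and $\Delta_n=\ip{g_n-g_{n-1}}{d_n}$. By the second, such a sequence is generated by Algorithm \ref{alg} with $\lambda_n=1$ for all $n$.

Our first example shows that no choice of $\mu$ makes the escape direction unique, even for linear $F$.

\begin{example}
Let $\mu\in(0,\varphi/2)$. For $\zeta>1$ set
\[
\alpha_1=\frac{\zeta(\zeta-1)}{\zeta-\beta},\qquad\alpha_2=\frac{\zeta(\zeta+1)}{\zeta+\beta},
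\]
and take $\zeta$ so close to $1$ that $\alpha_1<\mu$. Let $F(s,w)=(-\alpha_1s,\alpha_2w)$ on $C=\{s\ge1,\ 2\alpha_2w^2\le\alpha_1s^2\}$. Here $h=-\log(\alpha_1s^2-\alpha_2w^2)$ is unbounded below, so there is no solution.

A scalar sequence $z^n$ admits the averages $\beta^2z^{n+1}/(z-\beta)$, for which $g_n=z^{n+1}(z-1)/(z-\beta)$. With the corresponding averages, the points $x_n=(\zeta^{n+1},\varepsilon(-\zeta)^{n+1})$ therefore satisfy $F(x_n)=-g_n$. For $\varepsilon=0$ the inequality in \eqref{orbit} reads $2\alpha_1\zeta<\mu(1+\zeta^2)$, which is true. By continuity and homogeneity it holds for small $\varepsilon>0$ and all $n$. The iterates then grow geometrically and alternate between the directions of $(1,\varepsilon)$ and $(1,-\varepsilon)$.
\end{example}

We now turn to the constant $\varphi/\sqrt5$. Above it, the stepsize rule allows a geometrically growing sequence to brake until $g_n=0$, again and again.

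\begin{lemma}\label{pattern}
Let $\mu\in(\mu_*,\varphi/2)$. There are an integer $T\ge3$, a number $\kappa>1$ and a sequence $\{\gamma_n\}_{n\in\mathbb Z}$ with $\gamma_{n+T}=\kappa\gamma_n$, $\gamma_0=0$ and $\gamma_1,\dots,\gamma_{T-1}>0$, such that $\delta_n=\gamma_n-\beta\gamma_{n-1}$ satisfies
\begin{equation}\label{scal}
2(\gamma_n-\gamma_{n-1})\delta_n<\mu(\delta_{n-1}^2+\delta_n^2),\qquad n\in\mathbb Z,
\end{equation}
and the positive numbers $s_n=\gamma_{n-1}+\beta^2\sum_{l\le n-2}\gamma_l$ are pairwise distinct.
\end{lemma}

\begin{proof}
Put $A=\varphi^2-\mu$, $\nu=\mu-\beta^2A$ and $e_n=A\delta_n^2-\beta\gamma_n^2$. The condition $\mu>\mu_*$ means that $\nu>0$. By \eqref{id2}, inequality \eqref{scal} is equivalent to
\begin{equation}\label{scal2}
e_n<\beta^2e_{n-1}+\nu\delta_{n-1}^2 .
\end{equation}
Let $r=\sqrt{\beta/A}\in(\beta^2,1)$ and $\zeta=\beta/(1-r)>1$. One period consists of three phases.

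\emph{Acceleration.} Set $\gamma_0=0$ and $\gamma_n=\zeta^{n-J}$ for $1\le n\le J$, where $J\ge2$ is chosen below. Then $\delta_1>0$ and $e_1>0$, while $\delta_n=r\gamma_n$ and $e_n=0$ for $2\le n\le J$. So \eqref{scal2} holds for $2\le n\le J$.

\emph{Braking.} For $n=J+l$, $l=1,2,\dots$, let $\tau_l=\frac12\nu r^2\beta^{2l-2}$. As a function of $\gamma_n$, the quantity $e_n$ equals $A\beta^2\gamma_{n-1}^2$ at $0$ and vanishes at $\beta\gamma_{n-1}/(1+r)$. If $A\beta^2\gamma_{n-1}^2>\tau_l$, choose $\gamma_n$ strictly between these two points so that $e_n=\tau_l$. Otherwise set $\gamma_n=0$ and $T=n$, and stop. The process stops because $\gamma_{J+l}^2\le\beta^{2l}(1+r)^{-2l}$. In this phase $\delta_n<0$ and $e_n\le\tau_l$. Also $\tau_1<\nu\delta_J^2$, and $\tau_l=\beta^2e_{n-1}$ for $l\ge2$. So \eqref{scal2} holds for $J<n\le T$.

\emph{Restart.} The number $e_T=A\delta_T^2>0$ does not depend on $J$. Choose $\omega>0$ with $(A-\beta)\omega^2\le\beta^2e_T$, and then $J$ so large that $\kappa:=\omega\zeta^{J-1}>1$. Extend the sequence by $\gamma_{n+T}=\kappa\gamma_n$. Then $\gamma_{T+1}=\omega$ and $e_{T+1}=(A-\beta)\omega^2$. So \eqref{scal2} holds for $n=T+1$, and by homogeneity for all $n$.

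With $\kappa$ and $\gamma_0=0$ fixed, \eqref{scal} survives small changes of $(\gamma_1,\dots,\gamma_{T-1})$. For $i<j$,
\[
s_j-s_i=-\beta\gamma_{i-1}+\beta^2\sum_{l=i}^{j-2}\gamma_l+\gamma_{j-1}
\]
is a nonzero linear form in these variables. This is clear for $j=i+1$. For $j\ge i+2$, one of $i,i+1$ is not a multiple of $T$, and its residue class has a positive coefficient. A small change that avoids countably many hyperplanes makes the $s_n$ distinct.
\end{proof}

\begin{theorem}\label{th3}
For every $\mu\in(\varphi/\sqrt5,\varphi/2)$ there are a problem in $\R^2$ of the form described above, without solutions, and starting data for Algorithm \ref{alg} such that:
\begin{itemize}
\item[\rm(i)] some escape direction of $\{x_n\}$ is not a solution at infinity;
\item[\rm(ii)] no escape direction of $\{\bar x_n\}$ is a solution at infinity;
\item[\rm(iii)] $h(\bar x_n)\to+\infty$, although $\inf_Ch=-\infty$.
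\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the trajectory.} Take the data of Lemma \ref{pattern}, and call $n$ a \emph{stop} if it is a multiple of $T$. For small $\varepsilon>0$ and $n\in\mathbb Z$ define
\[
x_n=\begin{cases}(s_n,\ \varepsilon s_n)&\text{if $n$ is a stop},\\ (s_n,\,-\varepsilon^2s_n)&\text{otherwise},\end{cases}
\qquad\bar x_n=(\bar s_n,\bar w_n)=\beta^2\sum_{l\ge0}\beta^lx_{n-l}.
\]
Then $\bar x_n=\beta^2x_n+\beta\bar x_{n-1}$ and $\bar s_n=\beta^2\sum_{l<n}\gamma_l$. Hence $g_n=(\gamma_n,O(\varepsilon s_n))$.

All these sequences are multiplied by $\kappa$ when $n$ increases by $T$, so conditions on them need only be checked on one period. For small $\varepsilon$, the inequality in \eqref{orbit} follows from \eqref{scal}. Also $\bar w_n>0$ for all $n$, because the term of order $\varepsilon$ in $\bar w_n$ is positive. At a stop,
\begin{equation}\label{stop}
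-g_n=(\varepsilon^2s_{n+1}+\bar w_n)\,(0,1).
\end{equation}

\emph{Step 2: the convex function.} Let $C=\{s\ge1,\ |w|\le s/2\}$ and $u_0=-\log(s+w)-\log(s-w)$. On $C$ we have $\nabla^2u_0\succeq\frac{8}{9s^2}I$. Since the $s_n$ are distinct and $s_{n+T}=\kappa s_n$, there is $\rho\in(0,1/4)$, independent of $\varepsilon$, such that the closed balls $B(x_n,\rho s_n)$ are disjoint. Let $\psi:\R^2\to[0,1]$ be smooth, supported in the open unit ball, and equal to $1$ near $0$. If $n$ is not a stop, put
\[
z_n=-\frac{2}{\gamma_ns_n}\,g_n-\nabla u_0(x_n)=O(\varepsilon/s_n).
\]
Summing over these $n$, define
\[
u(x)=u_0(x)+\sum_n\psi\Big(\frac{x-x_n}{\rho s_n}\Big)\ip{z_n}{x-x_n}.
\]
The Hessian of the sum is $O(\varepsilon/s^2)$, so $u$ is convex on $C$ for small $\varepsilon$. We now fix $\varepsilon\in(0,1/4)$ small enough for this and for Step 1. On $C$,
\[
u=-2\log s+O(1),\qquad\nabla u=O(1/s),\qquad\nabla^2u=O(1/s^2).
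\]
Moreover, $-g_n=\frac12\gamma_ns_n\nabla u(x_n)$ when $n$ is not a stop.

Let $\chi:\R\to\R$ be smooth and convex, with $\chi=0$ on $(-\infty,0]$ and $\chi'=1$ on $[1,\infty)$. Define
\[
h(s,w)=w+\chi\big(u(s,w)-w\big).
\]
This function is convex on $C$, its Hessian is bounded there, and $w\le h\le\max\{u,w\}$. In particular $h(s,-s/2)\to-\infty$ as $s\to\infty$.

\emph{Step 3: the operator.} Let $\rho'=\min\{\rho,\varepsilon^2/2\}$ and $U_n=B(x_n,\rho's_n)$. On $U_n$ we have $w\ge\varepsilon^2s_n/2$ if $n$ is a stop, and $w\le-\varepsilon^2s_n/2$ otherwise, whereas $u=O(\log s_n)$ as $n\to\infty$. So there is $n_1$ such that, for $n\ge n_1$, the ball $U_n$ lies in $C$ and
\[
\nabla h=(0,1)\text{ on }U_n\text{ if $n$ is a stop},\qquad\nabla h=\nabla u\text{ on }U_n\text{ otherwise}.
\]
By \eqref{stop} and Step 2, $-g_n=\alpha_n\nabla h(x_n)$ with $\alpha_n>0$. Here $\alpha_n=O(s_n)$ at stops and $\alpha_n=O(s_n^2)$ otherwise. Define
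\[
F(x)=\Big(1+\sum_{n\ge n_1}(\alpha_n-1)\,\psi\Big(\frac{x-x_n}{\rho's_n}\Big)\Big)\nabla h(x).
\]
The scalar factor is positive, and $F(x_n)=-g_n$ for $n\ge n_1$. Outside the balls $U_n$, the Jacobian of $F$ is $\nabla^2h$. On $U_n$ its norm is
\[
O\big((1+\alpha_n)(\|\nabla h\|/s_n+\|\nabla^2h\|)\big),
\]
which is bounded uniformly in $n$ in both cases. Thus $F$ is Lipschitz on $C$. The problem has no solution because $\inf_Ch=-\infty$.

\emph{Step 4: conclusion.} Start Algorithm \ref{alg} from $(\bar x_{n_1},x_{n_1},x_{n_1+1})$ with $\lambda_0=1$. By \eqref{orbit}, it reproduces our sequence up to a shift of the index. At a stop, $F(x_n)$ is a positive multiple of $(0,1)$, and so $D\subset\{w\le0\}$. The direction of $(1,\varepsilon)$ is an escape direction of $\{x_n\}$, which proves (i). The sequence $\bar x_n/\|\bar x_n\|$ is periodic with positive second coordinate, which proves (ii). Finally, $h(\bar x_n)\ge\bar w_n\to+\infty$.
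\end{proof}

\begin{remark}
The experiments in \cite{HSM} use $\mu=0.45\,\varphi$, which is slightly above $\mu_*=0.4472\ldots\varphi$. Their test bifunction $\ip{Px+Qy+q}{y-x}$, with $Q-P$ negative semidefinite, is monotone and is therefore covered by Theorem \ref{th1}(iii). For general pseudomonotone problems, lowering that value of $\mu$ by one percent restores the conclusion of Theorem \ref{th2}.
\end{remark}

\section{Conclusions}

We have described the explicit golden ratio algorithm on pseudomonotone Lipschitz-type equilibrium problems that have no solution. The iterates always tend to infinity, and one of their escape directions is always a solution at infinity. Within the range $(0,\varphi/2)$, all escape directions are solutions at infinity on every such problem if and only if $\mu\le\varphi/\sqrt5$. This restriction is not needed for solvable problems or for monotone ones. Our proofs use finite dimension in Lemma \ref{basic}(iii) and in the length bound \eqref{len}, and we do not know whether the results extend to Hilbert spaces.

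\end{document}
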